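# A Sampling Proof of the Expressiveness of Stochastic Process Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic process generators (SPGs) are random combinations of fixed basis functions, with weights decoded from a Gaussian latent variable. Ma and Hernández-Lobato showed that they approximate square-integrable processes in maximum mean discrepancy (MMD). Their proof combines the Karhunen–Loève theorem, the universality of Gaussian variational autoencoders, and the metrization of weak convergence by MMD. We give a short proof that needs none of these results. The basis functions are samples, and an explicit decoder selects one of them. For a continuous kernel bounded by one, any number $S>\epsilon^{-2}$ of basis functions gives error below $\epsilon$. This holds for the one-point marginals, uniformly in the input, when second moments are bounded. It also holds for the law of the whole path in a separable normed space.

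## 1 Introduction

Function-space variational inference replaces a posterior process by a member of a tractable family of processes [2, 3]. Its accuracy is therefore limited by what the family can express. Ma and Hernández-Lobato [1] introduced the SPG family and supported it with an expressiveness theorem [1, Proposition 4]. Given a square-integrable process on a compact set $\mathcal T\subset\mathbb R^d$, a universal kernel and $\epsilon>0$, the theorem provides an SPG with a Gaussian latent prior that is within $\epsilon$ of the process in MMD for all $\mathbf x\in\mathcal T$.

Their proof takes eigenfunctions of the covariance as the basis. The coefficients then have an arbitrary joint law, and a second approximation theorem is needed to generate them. If samples are taken as the basis, the coefficients only have to encode a uniformly random label. The position of the largest coordinate of a standard Gaussian vector is such a label.

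The contributions of this paper are as follows.

- We prove the expressiveness theorem from the variance of a sample mean and bounded convergence (Proposition 1). The kernel only has to be bounded and continuous, and the number of basis functions is explicit. The whole proof is Appendix A.1.
- For mean-square continuous processes on a compact set, we show that the same decoder with neural network basis functions gives uniform approximation in mean square (Proposition 2).
- We deduce the finiteness result for the grid-functional KL divergence [1, Proposition 2] from a standard Gaussian inequality, with bounded second moments in place of compact supports (Proposition 3).

The last two results are supplements. The first does not depend on them.

## 2 Backgrounds

**Stochastic process generators.** An SPG with a Gaussian latent prior is a process

$$
g(\mathbf x)=\sum_{s=1}^S a_s\phi_s(\mathbf x),\qquad 
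\mathbf a\mid\mathbf h\sim\mathcal N\big(D(\mathbf h),\Sigma(\mathbf h)\big),\qquad 
\mathbf h\sim\mathcal N(0,I). \tag{1}
$$

The $\phi_s$ are deterministic functions on $\mathcal T$, the decoder $D$ is a neural network, and $\Sigma(\mathbf h)$ is positive definite. Thus $\mathbf a$ is generated by a Gaussian variational autoencoder (VAE). As in [1, Appendix A.4], the basis functions may be chosen freely, and the additive white noise of the model is left out. Remark 1 restores this noise, and Proposition 2 treats network bases.

**Maximum mean discrepancy.** Let $E$ be a separable normed space. Let $k$ be a bounded continuous kernel on $E$, with reproducing kernel Hilbert space $\mathcal H$. After rescaling, $k(u,u)\le1$. The feature map $K(u)=k(u,\cdot)$ then satisfies $\|K(u)\|\le1$. It is continuous, because $\|K(u)-K(v)\|^2=k(u,u)-2k(u,v)+k(v,v)$.

For random elements $U,V$ of $E$, the MMD between their laws is the supremum of $\mathbb E\psi(U)-\mathbb E\psi(V)$ over the unit ball of $\mathcal H$ [4]. Since $\psi(u)=\langle\psi,K(u)\rangle$,

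$$
\mathrm{MMD}(U,V)=\|\mathbb EK(U)-\mathbb EK(V)\|\le\mathbb E\|K(U)-K(V)\|\le2\,\mathbb P(U\ne V) \tag{2}
$$

under any coupling of $U$ and $V$. The equality also gives the triangle inequality for MMD.

**Problem setting.** Three points in the statement of [1] need to be made precise.

1. *The laws being compared.* The quantifier over $\mathbf x$ refers to the laws of $f(\mathbf x)$ and $g(\mathbf x)$. The original proof also regards $f$ as a random element of $\mathcal L^2(\mathcal T)$. We prove both versions.
2. *The kernel.* A universal kernel on a compact space is continuous and bounded. We assume only these two properties. We assume them on the whole space $E$, since Gaussian weights take an SPG outside every compact set.
3. *Square-integrability.* For the pointwise version we take this to mean $\sup_{\mathbf x}\mathbb Ef(\mathbf x)^2<\infty$. On a compact set this is weaker than mean-square continuity, the hypothesis behind the uniform Karhunen–Loève expansion used in [1]. Remark 2 shows that the statement can fail without this bound, and that the bound is unnecessary if $\Sigma=0$ is allowed.

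## 3 Expressiveness of stochastic process generators

### 3.1 A decoder that selects one basis function

Write $z_+=\max(z,0)$. For $\tau>0$ and $\mathbf h\in\mathbb R^S$, define

$$
D_\tau(\mathbf h)_s=\Big(1-\frac1\tau\sum_{t=1}^S(h_t-h_s)_+\Big)_+,\qquad s=1,\dots,S. \tag{3}
$$

This is a ReLU network with two hidden layers. With independent $\mathbf h,\boldsymbol\xi\sim\mathcal N(0,I_S)$, put

$$
\mathbf a^\tau=D_\tau(\mathbf h)+\tau\boldsymbol\xi,\qquad g_\tau=\sum_{s=1}^S a^\tau_s\phi_s. \tag{4}
$$

Then $g_\tau$ is an SPG with $\Sigma=\tau^2I$. The formula for its weights does not involve the target process.

### 3.2 Choosing the basis functions by sampling

**Proposition 1 (Expressiveness of SPGs).** *Let $k$ be a continuous kernel on $E$ with $k(u,u)\le1$. Let $\epsilon>0$, and let $S>\epsilon^{-2}$ be an integer.*

*(a) Let $E=\mathbb R$, and let $f$ be a process on $\mathcal T$ with $M:=\sup_{\mathbf x}\mathbb Ef(\mathbf x)^2<\infty$. There are bounded functions $\phi_1,\dots,\phi_S$ such that, for all sufficiently small $\tau>0$,*

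$$
\sup_{\mathbf x\in\mathcal T}\mathrm{MMD}\big(f(\mathbf x),g_\tau(\mathbf x)\big)<\epsilon .
$$

*(b) Let $E$ be a separable normed space of functions on $\mathcal T$, such as $\mathcal L^2(\mathcal T)$, and let $f$ be a random element of $E$. There are sample paths $\phi_1,\dots,\phi_S$ of $f$ such that, for all sufficiently small $\tau>0$,*

$$
\mathrm{MMD}(f,g_\tau)<\epsilon .
$$

The proof is in Appendix A.1. It replaces each external theorem in the original argument by a direct calculation.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Reduce to finitely many functions | Karhunen–Loève theorem | Variance of a sample mean |
| Generate the weights | Universality of Gaussian VAEs [5] | Formula (3) |
| Obtain convergence in MMD | Metrization of weak convergence [6] | Inequality (2) and bounded convergence |

### 3.3 Neural network basis functions

The two parts of Proposition 1 use different bases in general. In part (a) the basis is chosen input by input, and it need not be continuous. When the target is mean-square continuous, a single generator with network basis functions approximates marginal and joint laws together. Below, $\mathbf f^{\mathbf X_n}$ is the vector of values of $f$ on $\mathbf X_n\in\mathcal T^n$.

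**Proposition 2 (Network bases).** *Let $\mathcal T\subset\mathbb R^d$ be compact, and let $f$ be mean-square continuous. For every $\delta>0$ there are an SPG $g$ of the form (4), with ReLU networks as basis functions, and a coupling of $f$ and $g$ such that*

$$
\sup_{\mathbf x\in\mathcal T}\mathbb E|f(\mathbf x)-g(\mathbf x)|^2<\delta^2 .
$$

*As $\delta\to0$, these SPGs satisfy $\sup_{\mathbf X_n}\mathrm{MMD}(\mathbf f^{\mathbf X_n},\mathbf g^{\mathbf X_n})\to0$ for each $n$ and each bounded continuous kernel on $\mathbb R^n$.*

The proof is in Appendix A.2.

## 4 Finiteness of the grid-functional KL divergence

For a distribution $c$ on finite sets of measurement points, [1] defines

$$
\mathcal D_{grid}[q\|p]=\mathbb E_{n,\mathbf X_n\sim c}\,D_{KL}\big[q(\mathbf f^{\mathbf X_n})\,\|\,p(\mathbf f^{\mathbf X_n})\big].
$$

Proposition 2 of [1] concerns two compactly supported latent models with additive Gaussian noise of the same variance. It asserts that this divergence is finite for some $c$ of full support. The latent functions there are bounded, so the next statement contains it.

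**Proposition 3 (Finiteness).** *Let $q$ and $p$ be obtained from measurable processes $u$ and $v$ by adding independent $\mathcal N(0,\sigma^2)$ noise at each input, where $\sigma>0$. Suppose $\mathbb Eu(\mathbf x)^2\le M$ and $\mathbb Ev(\mathbf x)^2\le M$ for all $\mathbf x$. Then*

$$
\mathcal D_{grid}[q\|p]\le\frac{2M}{\sigma^2}\,\mathbb E_c[n].
$$

*In particular, the divergence is finite for some $c$ of full support.*

The proof is in Appendix A.3.

## 5 Related works

**Approximation through empirical measures.** The closest arguments are those of Lu and Lu [7] and of Yang, Li and Wang [8], for distributions on Euclidean space. Both approximate the target in MMD by an empirical measure and then generate that measure with a network. We take this two-step plan from them. The variance calculation in our first step is classical and is usually called Maurey's argument [9].

For the second step, [7] uses semi-discrete optimal transport, and [8] realizes a piecewise linear curve through the atoms as a network. In an SPG the atoms can be stored in the basis, so symmetry and formula (3) suffice. The price is a latent space of dimension $S$, whereas [8] uses a one-dimensional source and obtains better bounds on network size.

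**Selecting a component with a continuous latent variable.** Mattei and Frellsen [10] approximate finite mixtures by dividing the latent space of a deep latent variable model into regions. Formula (3) is a ReLU version of the familiar low-temperature relaxation of an argmax [11, 12], which has also been used with Gaussian inputs [13].

**Stochastic processes.** Sampled paths already serve as basis functions in variational implicit processes [2] and in the experiments of [1]. Proposition 1(b) shows that this choice also proves the theorem. Wang et al. [14] approximate maps between laws on Hilbert spaces in Wasserstein distance, using finite-rank projections and atomic output measures. We know of no earlier proof of the SPG theorem other than the one in [1].

**Gaussian smoothing.** The inequality behind Proposition 3 is known; see, for example, [15, Appendix A.4]. We only apply it to the grid-functional divergence.

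## 6 Conclusion

For bounded continuous kernels, the expressiveness of SPGs follows from two facts. Some sample of size $S$ has MMD error at most $S^{-1/2}$ under the normalization $k(u,u)\le1$, and an SPG can select a member of that sample uniformly at random. Like the original theorem, this is an existence result, and it does not address whether training finds such a generator.

# Appendix

## A Proofs of the theoretical results

### A.1 Proof of Proposition 1

**Proof.** Let $J$ be the index of the largest coordinate of $\mathbf h$. It is almost surely unique, and by symmetry it is uniform on $\{1,\dots,S\}$. We show that $\phi_J$ can be made close to $f$, and that $g_\tau$ converges to $\phi_J$.

**Step 1: sampling.** Let $U_1,\dots,U_S$ be independent copies of a random element $U$ of $E$. The vectors $K(U_s)-\mathbb EK(U)$ are independent and centered, so

$$
\mathbb E\Big\|\frac1S\sum_{s=1}^SK(U_s)-\mathbb EK(U)\Big\|^2
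=\frac{\mathbb E\|K(U)\|^2-\|\mathbb EK(U)\|^2}{S}\le\frac1S .
$$

Hence some realization $u_1,\dots,u_S$ satisfies $\mathrm{MMD}(U,u_J)\le S^{-1/2}$.

For (b), take $U=f$ and $\phi_s=u_s$. Then $\mathrm{MMD}(f,\phi_J)<\epsilon$.

For (a), fix $R>0$ with $2M/R^2+S^{-1/2}<\epsilon$. At each $\mathbf x$, take $U$ to be $f(\mathbf x)$ clipped to $[-R,R]$, and set $\phi_s(\mathbf x)=u_s$. Then $|\phi_s|\le R$. Clipping changes $f(\mathbf x)$ with probability at most $M/R^2$, so (2) gives

$$
\sup_{\mathbf x}\mathrm{MMD}\big(f(\mathbf x),\phi_J(\mathbf x)\big)\le 2M/R^2+S^{-1/2}<\epsilon .
$$

**Step 2: selection.** The sum in (3) is zero for $s=J$, and is at least $h_J-h_s>0$ for $s\ne J$. So, almost surely, $D_\tau(\mathbf h)$ equals the unit vector $\mathbf e_J$ once $\tau$ is small enough. Therefore $\mathbf a^\tau\to\mathbf e_J$ almost surely as $\tau\to0$.

For (b), it follows that $g_\tau\to\phi_J$ in $E$ almost surely. By (2) and bounded convergence, $\mathrm{MMD}(\phi_J,g_\tau)\to0$.

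For (a), let

$$
\omega(r)=\sup\{\|K(y)-K(z)\|:\ |y|\le R,\ |y-z|\le r\}.
$$

Then $\omega\le2$, and $\omega(r)\to0$ as $r\to0$ because $K$ is uniformly continuous on $[-R-1,R+1]$. Since $|g_\tau(\mathbf x)-\phi_J(\mathbf x)|\le R\|\mathbf a^\tau-\mathbf e_J\|_1$, inequality (2) and bounded convergence give

$$
\sup_{\mathbf x}\mathrm{MMD}\big(\phi_J(\mathbf x),g_\tau(\mathbf x)\big)\le\mathbb E\,\omega\big(R\|\mathbf a^\tau-\mathbf e_J\|_1\big)\longrightarrow0 . \tag{5}
$$

In both cases the triangle inequality completes the proof. $\square$

**Remark 1 (white noise and measurability).** Part (a) remains true when an independent white noise $\tau\nu(\mathbf x)$, with $\nu(\mathbf x)\sim\mathcal N(0,1)$, is added to $g_\tau$. One adds $\tau|\nu(\mathbf x)|$ to the argument of $\omega$ in (5). The expectation still does not depend on $\mathbf x$, and it still tends to zero.

If $f$ is jointly measurable, the basis in (a) can be taken measurable. Fix $\eta$ with $S^{-1/2}<\eta<\epsilon-2M/R^2$. At each $\mathbf x$, the vectors in $[-R,R]^S$ with $\mathrm{MMD}(U,u_J)<\eta$ form a nonempty relatively open set. Choose its first rational point in a fixed enumeration. This choice is measurable because, for a fixed vector, the MMD is measurable in $\mathbf x$ by Fubini's theorem.

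**Remark 2 (the moment bound).** If $\Sigma=0$ is allowed, the estimate in (a) holds for every real-valued process, with possibly unbounded basis functions. Omit the clipping and the term $\tau\boldsymbol\xi$. By (2), the left side of (5) is then at most $2\,\mathbb P(D_\tau(\mathbf h)\ne\mathbf e_J)$, which tends to zero.

With positive definite $\Sigma$, the bound $M<\infty$ cannot be replaced by finiteness of the pointwise and integrated second moments. Take $k(y,z)=e^{-(y-z)^2/2}$ and the deterministic process $f(x)=x^{-1/4}$ on $(0,1]$, with $f(0)=0$. Let $g$ be any SPG. Given $\mathbf h$, the value $g(x)$ is Gaussian, with mean $m_x$ and variance $v_x$ satisfying $|m_x|\le C(\mathbf h)\sqrt{v_x}$ by Cauchy–Schwarz. Moreover,

$$
\mathbb E\big[k(f(x),g(x))\mid\mathbf h\big]=\frac1{\sqrt{1+v_x}}\exp\Big(-\frac{(f(x)-m_x)^2}{2(1+v_x)}\Big).
$$

Fix $L>0$. Where $v_x>L$, this is below $L^{-1/2}$. Where $v_x\le L$, the mean $m_x$ is bounded while $f(x)\to\infty$ as $x\downarrow0$. As $L$ is arbitrary, the expression tends to zero. Testing against $K(f(x))$ and using bounded convergence,

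$$
\mathrm{MMD}(f(x),g(x))\ge1-\mathbb Ek(f(x),g(x))\longrightarrow1 .
$$

### A.2 Proof of Proposition 2

We use one published result: ReLU networks with one hidden layer approximate every continuous function on a compact subset of $\mathbb R^d$ uniformly [16].

**Proof.** Write $\|\cdot\|_2$ for the mean-square norm, and put $\eta=\delta/4$. By adjoining an independent uniform variable, we may assume that the probability space has no atoms.

The set $\{f(\mathbf x):\mathbf x\in\mathcal T\}$ is compact for $\|\cdot\|_2$. So there are finitely many simple random variables $V_i$ such that each $f(\mathbf x)$ is within $\eta$ of one of them. Let $b$ bound all the $|V_i|$. Take a partition into $m$ events on which all the $V_i$ are constant, and fix an integer $S>mb^2/\eta^2$.

Cut each of the $m$ events into pieces of probability $1/S$ and a remainder of smaller probability. The union $N$ of the remainders has probability less than $m/S$. This probability is a multiple of $1/S$, so $N$ can also be cut into such pieces. Let $J\in\{1,\dots,S\}$ label the pieces. Then $J$ is uniform, and each $V_i\mathbf 1_{N^c}$ is a function of $J$ lying within $b\sqrt{m/S}<\eta$ of $V_i$.

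Set $\psi_s(\mathbf x)=\mathbb E[f(\mathbf x)\mid J=s]$. Conditional expectation is the best mean-square approximation by a function of $J$, so

$$
\sup_{\mathbf x}\|f(\mathbf x)-\psi_J(\mathbf x)\|_2\le2\eta .
$$

Each $\psi_s$ is continuous, since $|\psi_s(\mathbf x)-\psi_s(\mathbf x')|\le\sqrt S\,\|f(\mathbf x)-f(\mathbf x')\|_2$. Choose ReLU networks $\phi_s$ with $|\phi_s-\psi_s|\le\eta$ on $\mathcal T$.

Given $J=s$, draw $\mathbf h$ from $\mathcal N(0,I_S)$ conditioned on its largest coordinate having index $s$. Since $J$ is uniform, $\mathbf h\sim\mathcal N(0,I_S)$. Draw $\boldsymbol\xi$ independently. We have $D_\tau(\mathbf h)\in[0,1]^S$ and $D_\tau(\mathbf h)\to\mathbf e_J$ almost surely, so $\mathbf a^\tau\to\mathbf e_J$ in mean square. The $\phi_s$ are bounded on $\mathcal T$, so $\sup_{\mathbf x}\|g_\tau(\mathbf x)-\phi_J(\mathbf x)\|_2<\eta$ for small $\tau$. Adding the three errors proves the first claim, with $g=g_\tau$.

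For the second claim, normalize the kernel on $\mathbb R^n$, and define $\omega$ as in Appendix A.1 using Euclidean norms. With $M=\sup_{\mathbf x}\mathbb Ef(\mathbf x)^2<\infty$, inequality (2) and Markov's inequality give, for all $R,r>0$,

$$
\sup_{\mathbf X_n}\mathrm{MMD}(\mathbf f^{\mathbf X_n},\mathbf g^{\mathbf X_n})\le\omega(r)+\frac{2nM}{R^2}+\frac{2n\delta^2}{r^2}.
$$

Let $\delta\to0$, then $r\to0$, and finally $R\to\infty$. $\square$

### A.3 Proof of Proposition 3

**Proof.** Fix $\mathbf X_n$. Deleting repeated points does not change the divergence, so assume that the points are distinct. Let $U$ and $V$ be independent copies of $\mathbf u^{\mathbf X_n}$ and $\mathbf v^{\mathbf X_n}$, and let $Z\sim\mathcal N(0,I_n)$ be independent of both.

The laws $q(\mathbf f^{\mathbf X_n})$ and $p(\mathbf f^{\mathbf X_n})$ are the last marginals of $(U,V,U+\sigma Z)$ and $(U,V,V+\sigma Z)$. Taking marginals cannot increase KL divergence, so

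$$
D_{KL}\big[q(\mathbf f^{\mathbf X_n})\,\|\,p(\mathbf f^{\mathbf X_n})\big]
\le\mathbb E\,D_{KL}\big[\mathcal N(U,\sigma^2I)\,\|\,\mathcal N(V,\sigma^2I)\big]
=\frac{\mathbb E|U-V|^2}{2\sigma^2}\le\frac{2Mn}{\sigma^2}.
$$

Averaging over $c$ gives the bound. For the last claim, take $n$ geometric on the positive integers, and draw the points independently from a distribution of full support on $\mathcal T$. This $c$ has full support and $\mathbb E_c[n]<\infty$. $\square$
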